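# Unconstrained Submodular Maximization from Bounded Realizations: Optimal Sample Complexity by Learning the Examining Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The profit of a coupon campaign in a social network is a non-monotone submodular function that is accessed by sampling. We determine how many samples are needed to maximize such functions. Let $f$ be the mean of a random submodular function on $n$ elements with values in $[0,1]$. We give an algorithm that finds a set of expected value at least $\frac12\max f-\epsilon$ from $O(n/\epsilon)$ samples, and we prove that $\Omega(n/\epsilon)$ samples are necessary for large $n$ and $\epsilon\le 1/32$. The previous bound was $O(n/\epsilon^2)$. Each sample is evaluated on only $O(\log n)$ sets in expectation, so the total number of evaluations falls from $O(n^2/\epsilon^2)$ to $O(n\log n/\epsilon)$. For every fixed $\epsilon<1/4$, we show that $\Omega(n\log n)$ evaluations are necessary. The faster rate comes from learning the order in which the double greedy analysis examines the elements. In a suitable random order, the slack at each element pays for the sampling noise at that element. The algorithm applies to coupon advertising and to finite sums of nonnegative submodular functions.

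## 1 Introduction

A seller who advertises in an online social network chooses seed buyers and relies on them to spread the product. Under the triggering model [2], the expected number of adopters is submodular in the seed set. A function $h$ on the subsets of $V$ is *submodular* if
$$h(A+v)-h(A)\ \ge\ h(B+v)-h(B)\qquad(A\subseteq B\subseteq V,\ v\notin B).$$
When every seed receives a coupon, the profit is still submodular but need not be monotone. With exact values, the double greedy algorithm [3] obtains half of the optimum, which is best possible with polynomially many queries [4]. Exact values are #P-hard to compute here, so they must be replaced by samples.

**Number of samples.** Tong, Wu and Du [1] analyze several sampling methods for this problem. Suppressing the dependence on the discount, their forward sampling algorithms use $O(n^3\log n/\epsilon^2)$ evaluations and their reverse sampling algorithms use $O(n/\epsilon^2)$ samples. They single out the number of samples as the main remaining question. The factor $1/\epsilon^2$ looks unavoidable, since that many samples are needed to estimate even one value to within $\epsilon$.

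**Examining order.** The same authors ask in which order double greedy should examine the nodes, and they choose one heuristically. With exact values, every order gives the ratio $1/2$. We show that a well-chosen order removes a factor of $1/\epsilon$ from the number of samples.

**This paper.** We consider any distribution over submodular functions $h:2^V\to[0,1]$, called *realizations*. Write $f=\mathbb E h$ and $n=|V|\ge2$. The goal is a random set $S$ with
$$\mathbb E f(S)\ \ge\ \tfrac12\max f-\epsilon. \tag{1}$$

- $O(n/\epsilon)$ realizations and $O(n\log n/\epsilon)$ expected evaluations suffice (Theorem 1).
- For large $n$ and $\epsilon\le1/32$, $\Omega(n/\epsilon)$ realizations are necessary. This remains true under the promise $\max f\ge1/2$, provided that $\epsilon\ge n^{-1/3}$ and at most $\exp(n^{1/4})$ evaluations are made (Theorem 2).
- For every fixed $\epsilon<1/4$, $\Omega(n\log n)$ evaluations are necessary (Theorem 3).

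Thus the sample complexity is $\Theta(n/\epsilon)$, and the evaluation complexity at fixed accuracy is $\Theta(n\log n)$. As an application, a sum of $J$ nonnegative submodular functions can be maximized with expected ratio $\frac12-\epsilon$ using $O(J\log(J/\epsilon)+n\log n/\epsilon)$ evaluations of its terms. Double greedy uses $\Theta(Jn)$. The lower bounds concern general realizations, and we do not claim them for coupon networks.

**Organization.** Sec. 2 discusses earlier work and Sec. 3 sets up the model. Sec. 4 shows how to estimate all marginals from $O(\log n)$ evaluations. Sec. 5 gives the algorithm, Sec. 6 gives the lower bounds, and Sec. 7 concludes. The longer proofs are in the appendices.

## 2 Related Work

**Profit Maximization.** Lu and Lakshmanan [5] study seed selection for profit, and Tang, Tang and Yuan [6] apply double greedy to it. Tong, Wu and Du [1] combine double greedy with the reverse sampling of Borgs et al. [7]. Their bound of $O(n/\epsilon^2)$ samples comes from a union bound over all seed sets.

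**Unconstrained Submodular Maximization.** Roughgarden and Wang [8] obtain $\frac12$-regret $O(n\sqrt T)$ in the online problem, and Harvey, Liaw and Soma [9] improve this to $O(\sqrt{nT})$. Converted to our setting, the latter gives (1) with $O(n/\epsilon^2)$ realizations and $O(n^2/\epsilon^2)$ evaluations. These are the best earlier bounds that we know. Other noise models are treated in [10], [11], and limits of ordering rules with exact values in [12].

The closest work to our analysis is by Ene and Nguyen [13], who minimize the number of rounds of *exact* queries. Building on [8] and [14], they prove a double greedy inequality with a quadratic slack on the box $[\frac14,\frac34]^n$. Our Lemma 2 is that inequality, stated for an arbitrary order. We also borrow their rescaling of time and their use of a decreasing regularizer. With an exact oracle, they can bound the estimation noise at an element by the curvature at that element, and they use $O(n/\epsilon+n\log n)$ queries. This bound fails for sampled functions: a modular realization has noise but no curvature. Lemmas 6 and 7 overcome this obstacle.

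**Sampling Techniques.** Chakrabarty et al. [15] and Axelrod, Liu and Sidford [16] sample marginals by binary search, after preprocessing one fixed function. We cannot preprocess, since every realization is new. Ito [17] studies minimization with several evaluations per realization. Our sampler uses ideas from precision sampling [18] and geometric resampling [19]. The rule for learning the order is a multiplicative form of max-weight scheduling [20]. The proof of Theorem 3 adapts the Fisher information method of Barnes, Han and Özgür [21] to an adaptive allocation of queries.

## 3 Preliminaries

### 3.1 System Model

An algorithm may *draw* independent realizations from an unknown distribution over submodular functions $h:2^V\to[0,1]$. It may *evaluate* any realization drawn so far on any set. We count draws and evaluations, and we assume exact real arithmetic. Put
$$\beta=f(\emptyset)+f(V),\qquad z^+=\max(z,0).$$

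**Coupon model.** In the triggering-coupon (T-C) model of [1], the product has price $P$ and each seed receives a coupon worth $C\le P$. The profit of a seed set $S$ is $P\pi(S)-C|S|$, where $\pi(S)$ is the expected number of adopters, including the seeds. Let $r=(P-C)/P$. There are two ways to sample.

- *Forward.* Fix all triggering sets at random, and let $\hat\pi(S)$ be the resulting number of adopters. Put $h(S)=(\hat\pi(S)-(1-r)|S|)/n$.
- *Reverse.* Choose a uniform root $v$, and let $R\ni v$ be the set of nodes that reach $v$ under random triggering sets. This is an *RA set*. Put $h(S)=\mathbf 1[S\cap R\ne\emptyset]-(1-r)\mathbf 1[v\in S]$.

In both cases $h$ is a coverage function minus a modular function, and it takes values in $[0,1]$. Its mean is the profit divided by $Pn$ [1], and $\beta=r$.

### 3.2 Problem Definition

**Problem 1.** Given $\epsilon>0$, return a set satisfying (1) for every distribution of realizations. The expectation is over the draws and the coins of the algorithm.

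Since $\max f\le1$, any $(\frac12-\epsilon)$-approximation solves Problem 1. Conversely, (1) gives the ratio $\frac12-\epsilon/\max f$.

### 3.3 Unconstrained Submodular Maximization

**Lemma 1** ([4]). *Let $h$ be nonnegative and submodular, and let $R$ contain each element independently with probability $u$. Then $\mathbb Eh(R)\ge u(1-u)\max h$.*

We use double greedy with acceptance probabilities fixed in advance. Let $x\in[-\frac14,\frac14]^n$ and $p=\frac12\mathbf 1+x$. A *run* consists of three independent objects: a realization $h$, a random examining order, and a set $S$ containing each $i$ independently with probability $p_i$. Elements of $S$ are *accepted* and the others are *rejected*.

Let $X_i$ be the set of accepted elements examined before $i$. Let $Y_i$ be $V$ minus the rejected elements examined before $i$. Put
$$a_i=h(X_i+i)-h(X_i),\qquad b_i=h(Y_i-i)-h(Y_i).$$
The pair $(a_i,b_i)$ is independent of whether $i\in S$, and $a_i+b_i\ge0$ by submodularity. Define the *direction*, *curvature* and *mass* of $i$ by
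$$G_i=\mathbb E[(1-p_i)a_i-p_ib_i],\qquad H_i=\mathbb E[a_i+b_i],\qquad M_i=\mathbb E[a_i^++b_i^+].$$

**Lemma 2** (cf. [13, Lemma 3.1]). *For $O\subseteq V$, let $o_i=\frac14$ if $i\in O$ and $o_i=-\frac14$ otherwise. Then*
$$\mathbb Ef(S)\ \ge\ \frac{f(O)}2+\frac\beta4+\sum_i\big[G_i(x_i-o_i)+H_ix_i^2\big].$$

*Proof.* Telescoping gives $h(S)-h(\emptyset)=\sum_{i\in S}a_i$ and $h(S)-h(V)=\sum_{i\notin S}b_i$. Now change $O$ into $S$ one element at a time, in the examining order. By submodularity, removing $i$ loses at most $a_i$ and adding $i$ loses at most $b_i$. Writing $A_i=\mathbb Ea_i$ and $B_i=\mathbb Eb_i$, we obtain
$$2\,\mathbb Ef(S)-f(O)\ge\frac\beta2+\frac12\sum_i\big(p_iA_i+(1-p_i)B_i\big)-\sum_{i\in O}(1-p_i)A_i-\sum_{i\notin O}p_iB_i .$$
Comparing the coefficients of $A_i$ and $B_i$ shows that element $i$ contributes exactly $2G_i(x_i-o_i)+2H_ix_i^2$ to the right side. ∎

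## 4 Sampling the Marginals

Computing all $a_i$ and $b_i$ in a run takes $\Theta(n)$ evaluations. This section gives unbiased estimates from $O(\log n)$ evaluations.

### 4.1 Chain Sampling Algorithm

Let $N$ be a power of two, let $\varphi:2^{[N]}\to[0,1]$ be submodular, and put $g_i=\varphi([i])-\varphi([i-1])$. Write $g(A)=\sum_{i\in A}g_i$. Plain binary search may miss a large $g_i$, because increments of opposite signs cancel. We therefore test intervals with random signs.

For a dyadic interval $I=\{s+1,\dots,t\}$ and $A\subseteq[N]$, define
$$\varphi_I(A)=\varphi([s]\cup(A\cap I))-\varphi([s]),\qquad U_I(A)=2\max\{\varphi_I(A),\varphi_I([N]\setminus A)\}-\varphi_I(I).$$
Computing $U_I(A)$ takes four evaluations. Given $\xi\in[N]$, let $d(I)$ be the length of the smallest dyadic interval containing $I\cup\{\xi\}$, divided by $N$. Given sets $A^1,\dots,A^{30}$, we say that $I$ *passes* if $\xi\in I$ or $\max_cU_I(A^c)\ge d(I)/4$.

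**Algorithm 1 (Chain Sampling).**

1. Draw $\xi\in[N]$ and $A^1,\dots,A^{30}\subseteq[N]$ uniformly and independently.
2. Starting from $[N]$, test both halves of every passing interval of length at least two. Element $i$ is *reached* if all dyadic intervals containing it pass.
3. For each reached $i$, compute $g_i$. Let $\rho_i$ be the largest power of two that is at most $\max(|g_i|,1/N)$. Call $i$ *eligible* if $d(\{i\})\le\rho_i$.
4. For each reached and eligible $i$, keep $\xi$ and redraw the 30 sets until all dyadic intervals containing $i$ pass. If this takes $N_i$ attempts, set $\omega_i=N_i/\rho_i$.
5. Set all other $\omega_i$ to zero and return $\omega$.

**Lemma 3.** *Algorithm 1 makes $O(\log 2N)$ evaluations in expectation, and $\omega$ has at most 9 nonzero entries in expectation. For every $i$, we have $\mathbb E\omega_i=1$ and $|g_i|\,\mathbb E\omega_i^2\le6$.*

*Proof.* See Appendix B.1. ∎

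### 4.2 Estimating a Run

**Lemma 4.** *From one realization and $O(\log n)$ expected evaluations, one can compute unbiased estimates $\hat G_i,\hat H_i,\hat M_i$ of $G_i,H_i,M_i$ for all $i$. They satisfy $\hat H_i,\hat M_i\ge0$ and*
$$\mathbb E\hat G_i^2\le24M_i,\qquad \mathbb E\hat H_i^2\le48H_i,\qquad \mathbb E\hat M_i^2\le48M_i .$$

*Proof.* Draw a run. Apply Algorithm 1 to $h$ on the ground set $S$, and to $A\mapsto h(V\setminus A)$ on the ground set $V\setminus S$. In both calls use the examining order and pad with null elements. The increments are $a_i$ for $i\in S$ and $b_i$ for $i\notin S$. Compute $a_i$ and $b_i$ wherever $\omega_i\ne0$, and put
$$W_i=\begin{cases}\omega_i/p_i&\text{if }i\in S,\ a_i\ge b_i,\\ \omega_i/(1-p_i)&\text{if }i\notin S,\ b_i>a_i,\\0&\text{otherwise.}\end{cases}$$
Since $a_i+b_i\ge0$, the number $c_i=\max(a_i,b_i)$ equals $\max(|a_i|,|b_i|)$. Condition on $h$, the order and $S\setminus\{i\}$. Lemma 3 then gives $\mathbb EW_i=1$ and $c_i\mathbb EW_i^2\le24$.

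Let $\hat G_i$, $\hat H_i$ and $\hat M_i$ be $W_i$ times $(1-p_i)a_i-p_ib_i$, $a_i+b_i$ and $a_i^++b_i^+$, respectively. The first of these three numbers has absolute value at most $c_i\le a_i^++b_i^+$. The other two lie in $[0,2c_i]$. The bounds follow. ∎

## 5 Learning the Examining Order

Lemma 2 gives element $i$ a bonus proportional to $H_i$, while its noise in Lemma 4 is proportional to $M_i$. These can be far apart. For example, take an RA set with $|R|\ge2$, root $v$ and $r=0$, and let $x=0$. In a uniformly random order, $M_v\ge1/2$ but $H_v\le2/|R|$. If $v$ is examined first, then $H_v=M_v=1$. We will find a distribution over orders in which curvature covers mass at all elements at once, up to a total deficit that can be charged to $\beta$.

### 5.1 Priority Orders

A permutation $\sigma$ of $V$ defines a random examining order as follows. Draw $s$ and $\tau_1,\dots,\tau_n$ independently and uniformly from $[0,1]$. First examine the elements with $\tau_i\le s$, in the order $\sigma$. Then examine the others by increasing $\tau_i$.

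Write $G_i(x,\sigma)$, $H_i(x,\sigma)$ and $M_i(x,\sigma)$ for the resulting quantities. We omit $x$ when $x=0$. The random cut $s$ ensures that curvature and mass measured at $x=0$ remain valid on the whole box.

**Lemma 5.** *For all $x\in[-\frac14,\frac14]^n$, we have $H_i(x,\sigma)\ge\frac49H_i(\sigma)$ and $M_i(x,\sigma)\le4M_i(\sigma)$.*

*Proof.* See Appendix B.2. ∎

The next lemma is where nonnegativity of the realizations matters. Curvature need not cover mass at a single element, but it does so on every prefix.

**Lemma 6.** *Let $y\in[0,1]^n$, and let $\sigma$ list the elements by nonincreasing $y_i$. Then*
$$\sum_iy_iM_i(\sigma)\ \le\ 6\sum_iy_iH_i(\sigma)+12\beta .$$

*Proof.* By integrating over the level sets of $y$, it suffices to treat the indicator of a prefix $L$ of $\sigma$. For a realization $h$, put
$$K(h)=\max_{A\subseteq L}h(A)+\max_{A\subseteq L}h(V\setminus A).$$

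For every $A\subseteq S$, submodularity gives $\sum_{i\in A}a_i\le h(A)-h(\emptyset)\le h(A)$. Apply this to $A=\{i\in L\cap S:a_i>0\}$, and argue symmetrically for the rejected elements. This gives
$$\sum_{i\in L\cap S}a_i^++\sum_{i\in L\setminus S}b_i^+\le K(h).$$
Each element is accepted with probability $1/2$, independently of its own marginals. Hence $\sum_{i\in L}M_i(\sigma)\le2\,\mathbb EK(h)$.

Next, $L'=\{i\in L:\tau_i\le s\}$ is an initial segment of the examining order. Dropping the nonnegative terms outside $L'$ and telescoping, we get
$$\sum_{i\in L}H_i(\sigma)\ge\mathbb E\sum_{i\in L'}(a_i+b_i)=2\,\mathbb E\big[h(L'\cap S)+h(V\setminus(L'\setminus S))\big]-2\beta .$$
Given $s$, each of $L'\cap S$ and $L'\setminus S$ contains the elements of $L$ independently with probability $s/2$. Apply Lemma 1 to $h$ and to $A\mapsto h(V\setminus A)$ on the ground set $L$. Since $\mathbb E[\frac s2(1-\frac s2)]=\frac16$, the right side is at least $\frac13\mathbb EK(h)-2\beta$. Combining the two bounds proves the lemma. ∎

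### 5.2 Order Learning Algorithm

The following algorithm promotes elements whose observed mass is large compared with their observed curvature.

**Algorithm 2 (Order Learning).** Input: $T$.

1. Set $u_i=1$ for all $i$.
2. For $t=1,\dots,T$:
   - Let $\sigma_t$ list the elements by nonincreasing $u_i$.
   - Obtain $\hat H_{t,i},\hat M_{t,i}$ from Lemma 4, with $x=0$ and priority order $\sigma_t$.
   - Set $u_i\leftarrow u_i\,(1+\hat M_{t,i}/300)/(1+\hat H_{t,i})$ for all $i$.
3. Return $\sigma_1,\dots,\sigma_T$ and $\mu_i=1+\sum_t\ln(1+\hat M_{t,i}/300)$.

For the analysis, put $\bar H_i=\sum_tH_i(\sigma_t)$ and $\bar M_i=\sum_tM_i(\sigma_t)$. The known number $\mu_i$ serves both as a lower estimate of $\bar H_i$ and, up to a constant factor, as an upper estimate of $\bar M_i$.

**Lemma 7.** *We have*
$$\mathbb E\sum_i(\mu_i-\bar H_i)^+\le3n+\frac{T\beta}{25},\qquad \mathbb E\frac{\bar M_i}{\mu_i}\le696,\qquad\mathbb E\mu_i\le1+\frac T{150}.$$

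*Proof.* See Appendix B.3. ∎

### 5.3 Maximization Algorithm

The main algorithm uses the regularizer $\mu_i$ in coordinate $i$ and reduces it almost to zero over time. Put $w_t=T+1-t$.

**Algorithm 3 (Learned-Order Maximization).** Input: $T$.

1. Run Algorithm 2. Set $\lambda_i=4\mu_i/(9T)$ and $D_i=0$ for all $i$.
2. For $t=1,\dots,T$:
   - Let $\Lambda_{t,i}=\lambda_i\big(6+\sum_{t'=t}^Tw_{t'}\big)$, and let $x_{t,i}$ be $D_i/\Lambda_{t,i}$ clipped to $[-\frac14,\frac14]$.
   - Obtain $\hat G_{t,i}$ from Lemma 4 at $x_t$, with a priority order drawn uniformly from $\sigma_1,\dots,\sigma_T$.
   - Set $D_i\leftarrow D_i+w_t\hat G_{t,i}$ for all $i$.
3. Choose $t$ with probability proportional to $w_t$. Return a set that contains each $i$ independently with probability $\frac12+x_{t,i}$.

**Lemma 8.** *In every execution, for every $i$ and $o\in\{\pm\frac14\}$,*
$$\sum_tw_t\big[\hat G_{t,i}(o-x_{t,i})-\lambda_ix_{t,i}^2\big]\le\frac{3\lambda_i}{16}+\frac2{\lambda_i}\sum_t\hat G_{t,i}^2 .$$

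*Proof.* See Appendix B.4. ∎

**Theorem 1.** *For every distribution over submodular functions with values in $[0,1]$ and every $T\ge1$, Algorithm 3 draws $2T$ realizations and makes $O(T\log n)$ evaluations in expectation. Its output satisfies*
$$\mathbb Ef(S)\ \ge\ \frac12\max f+\frac{f(\emptyset)+f(V)}5-\frac{10^6\,n}T .$$

*Proof.* The costs follow from Lemma 4. Fix a maximizer $O$ of $f$ and condition on the outcome of Algorithm 2.

Let $G_{t,i}$ and $H_{t,i}$ be the direction and curvature at $x_t$, averaged over the $T$ priority orders. Given the past, $\hat G_{t,i}$ has mean $G_{t,i}$. By Lemmas 4 and 5, its second moment is at most $96\bar M_i/T$. Lemma 5 and $x_{t,i}^2\le1/16$ also give
$$H_{t,i}x_{t,i}^2\ \ge\ \frac{4\bar H_i}{9T}x_{t,i}^2\ \ge\ \lambda_ix_{t,i}^2-\frac{(\mu_i-\bar H_i)^+}{36T}.$$

Average Lemma 2 over the iterates with weights $w_t$, whose sum is $T(T+1)/2$, and apply Lemma 8. The conditional expectation of $f(S)$ is then at least
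$$\frac{f(O)}2+\frac\beta4-\sum_i\left[\frac{(\mu_i-\bar H_i)^+}{36T}+\frac{\mu_i}{6T^2(T+1)}+\frac{864\,\bar M_i}{(T+1)\mu_i}\right].$$
By Lemma 7, the expectation of the sum is at most
$$\frac\beta{900}+\frac nT\Big(\frac1{12}+1+864\cdot696\Big)\le\frac\beta{20}+\frac{10^6n}T .$$
This proves the theorem. ∎

Taking $T=\lceil10^6n/\epsilon\rceil$ solves Problem 1. We have not optimized the constant.

**Running time.** Apart from the draws and evaluations, each round takes $O(n\log n)$ expected time, for sorting and for writing down the queried sets.

### 5.4 Applications

**Corollary 1.** *In a T-C network with $r>0$, a seed set whose expected profit is at least half the optimum can be found from $O(n/r)$ RA sets with their roots. It can also be found from $O(n/r)$ forward realizations, using $O(n\log n/r)$ expected evaluations. For every $r\ge0$, $O(n/\epsilon)$ samples of either kind give half the optimum minus $\epsilon Pn$ in expectation.*

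*Proof.* Apply Theorem 1 to the realizations of Sec. 3.1, for which $\beta=r$. Take $T=\lceil5\cdot10^6n/r\rceil$ or $T=\lceil10^6n/\epsilon\rceil$. ∎

**Comparison with RA-T and RPM.** For the ratio $\frac12-\epsilon$, the RA-T algorithm of [1] uses $O(n/(\epsilon r)^2)$ RA sets, and the RPM algorithm uses $O(n^3\log n/(\epsilon r)^2)$ evaluations. Their guarantees hold with high probability over the samples and in expectation over double greedy. Ours holds in expectation over both.

**Corollary 2.** *Let $f=\sum_{j=1}^Jf_j$, where each $f_j$ is nonnegative, submodular and given by a value oracle. For $0<\epsilon<1/2$, an expected $(\frac12-\epsilon)$-approximation to $\max f$ can be found with $O(J\log(J/\epsilon)+n\log n/\epsilon)$ expected evaluations of the $f_j$.*

*Proof.* Evaluate each $f_j$ on $\lceil7\ln(J/\epsilon)\rceil$ uniform sets, and let $B_j$ be eight times the largest value seen. By Lemma 1, a uniform set has value at least $\frac18\max f_j$ with probability at least $1/7$. So with probability at least $1-\epsilon$, we have $B_j\ge\max f_j$ for all $j$. Lemma 1 also gives
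$$B:=\sum_jB_j\le8\sum_j\max f_j\le32\max f .$$

Run Algorithm 3 with $T=\lceil n/\epsilon\rceil$, drawing the realization $f_j/B_j$ with probability $B_j/B$. Return $\emptyset$ if $B=0$, if an evaluation exceeds 1, or if the number of evaluations exceeds $1/\epsilon$ times the bound in Theorem 1. The expected cost is at most twice that bound. The expected value is at least $(\frac12-O(\epsilon))\max f$. Rescaling $\epsilon$ completes the proof. ∎

## 6 Lower Bounds

The bounds below allow any randomized algorithm, including one that returns to earlier realizations. All costs are expected costs on the worst distribution.

Let $k=\lfloor n/4\rfloor$ and identify $2k$ elements with $\Omega=[k]\times\{\pm1\}$. For $\theta\in[-1,1]^k$, define a distribution on $\Omega$ by $\mathsf P_\theta(j,\varsigma)=(1+\varsigma\theta_j)/(2k)$. An *arc realization* draws $X,X'\sim\mathsf P_\theta$ independently and equals
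$$h(S)=\mathbf 1[X\in S,\ \overline{X'}\notin S],$$
where the bar flips the sign. This is a directed cut function, so it is submodular.

For a set $S$, put $z_j=\mathbf 1[(j,1)\in S]-\mathbf 1[(j,-1)\in S]$ and $\Delta=\frac1{2k}\sum_j\theta_jz_j$. Then $|\Delta|\le1/2$. With $\alpha=|S\cap\Omega|/(2k)$, the mean of an arc realization is
$$f_\theta(S)=(\alpha+\Delta)(1-\alpha+\Delta)\le\tfrac14+\Delta+\Delta^2. \tag{2}$$
Choosing the sign of $\theta_j$ from each pair shows that
$$\max f_\theta\ge\Big(\frac12+\frac{\|\theta\|_1}{2k}\Big)^2. \tag{3}$$

**Theorem 2.** *Let $n$ be sufficiently large and $\epsilon\le1/32$.*

*(a) Every algorithm for Problem 1 draws more than $k/(768\epsilon)$ realizations, however many evaluations it makes.*

*(b) The same holds if (1) is required only when $\max f\ge1/2$, provided that $\epsilon\ge n^{-1/3}$ and the algorithm makes at most $\exp(n^{1/4})$ evaluations.*

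*Proof.* See Appendix B.5. ∎

Part (b) shows that the bound is not caused only by instances with a small optimum. Some limit on evaluations is needed there, since exhaustive search on $O(n)$ samples beats $1/2$ when $\max f\ge1/2$.

**Theorem 3.** *For every fixed $\epsilon<1/4$, every algorithm for Problem 1 makes $\Omega(n\log n)$ evaluations.*

*Proof.* See Appendix B.6. ∎

By Lemma 1, a uniform set satisfies (1) for $\epsilon=1/4$ with no evaluations. So the threshold in Theorem 3 is exact.

## 7 Conclusion and Future Work

For submodular realizations with values in $[0,1]$, reaching half the optimum up to an expected error $\epsilon$ takes $\Theta(n/\epsilon)$ samples. The algorithm learns a distribution over examining orders and reads $O(\log n)$ values of each sample in expectation.

The number of evaluations is optimal in $n$ for fixed $\epsilon$, and in $\epsilon$ for fixed large $n$. We have not determined its joint dependence on the two: it lies between $\Omega(n\log n+n/\epsilon)$ and $O(n\log n/\epsilon)$. It is also open whether the rate $n/\epsilon$ can be attained with high probability. Finally, our constants are large, and we have not tested the algorithm experimentally.

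## Appendix A: Anti-Concentration and Martingales

We use Erdős's form of the Littlewood–Offord inequality [22]. If $\kappa$ numbers of absolute value at least $c$ receive independent uniform signs, their sum lies in any given half-open interval of length $2c$ with probability at most
$$\binom\kappa{\lfloor\kappa/2\rfloor}2^{-\kappa}\le(\kappa+1)^{-1/2}.$$

**Lemma 9.** *Let $c_1,\dots,c_N$ be real with $|c_1|\ge1$. Let $Z_t=\sum_{l\le t}\varsigma_lc_l$, where the $\varsigma_l$ are independent uniform signs. Take 30 independent copies of this process. With probability at least $1/2$, at every time $t\ge1$ some copy has $|Z_t|\ge1/4$.*

*Proof.* Put $t_1=1$. Let $t_{j+1}$ be the first $t>t_j$ with $\sum_{t_j<l\le t}c_l^2\ge1/16$, or $N+1$ if there is none. For one copy, let $E_j$ be the event that $|Z_t|<1/4$ for some $t\in[t_j,t_{j+1})$. Put $Z=Z_{t_{j+1}-1}$.

After the first such $t$, the increments remaining in $Z$ have total variance below $1/16$. By Chebyshev's inequality, their sum exceeds $3/4$ in absolute value with probability at most $1/9$. Hence $\Pr[E_j]\le\frac98\Pr[|Z|<1]$. Flipping $\varsigma_1$ changes $Z$ by at least 2, so $\Pr[E_j]\le9/16$.

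The sum $Z$ also contains the $j-1$ independent symmetric blocks $Z_{t_{l+1}}-Z_{t_l}$ with $l<j$. Each block $Y$ has $\mathbb EY^2\ge1/16$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives $\Pr[|Y|\ge1/8]\ge3/16$. If $\kappa$ blocks are this large, the binomial distribution gives $\mathbb E\frac1{\kappa+1}\le\frac{16}{3j}$.

Condition on everything except the signs of the large blocks, and cover $(-1,1)$ by eight half-open intervals of length $1/4$. Erdős's inequality and Jensen's inequality give
$$\Pr[E_j]\le\tfrac98\cdot8\sqrt{16/(3j)}=\sqrt{432/j}.$$
If the conclusion fails, some $E_j$ occurs in all 30 copies. This has probability at most $(9/16)^{26}\sum_j432^2/j^2<1/2$. ∎

**Lemma 10.** *If $Z\ge0$ and $\mathbb EZ^2\le K\,\mathbb EZ<\infty$, then $\mathbb E\frac Z{1+Z}\ge\frac{\mathbb EZ}{1+K}$.*

*Proof.* By Cauchy–Schwarz, $(\mathbb EZ)^2\le\mathbb E\frac Z{1+Z}\cdot\mathbb E[Z(1+Z)]$. ∎

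We also use the following observation. Suppose that $e^Z$ is a product of positive factors, each with conditional mean at most 1 given the past. Then $\mathbb EZ^+\le\mathbb Ee^Z\le1$.

## Appendix B: Proofs

### B.1 Proof of Lemma 3

Submodularity gives $\varphi_I(A)\ge g(A\cap I)$, and $\varphi_I(I)=g(I)$. Therefore
$$|g(A\cap I)-g(I\setminus A)|\ \le\ U_I(A)\ \le\ \nu_I:=2\max_{A'}\varphi_I(A')-\varphi_I(I). \tag{4}$$
Consider the dyadic intervals of one length, and any sets $A_I\subseteq I$. Submodularity gives $\sum_I\varphi_I(A_I)\le\varphi(\bigcup_IA_I)-\varphi(\emptyset)$. Also $\sum_I\varphi_I(I)=\varphi([N])-\varphi(\emptyset)$. Hence $\sum_I\nu_I\le2$.

An interval that does not contain $\xi$ can pass only if $d(I)\le4\nu_I$. This event has probability at most $4\nu_I$. So at most 9 intervals of each length pass in expectation. This bounds the cost of steps 2 and 3 and the number of nonzero weights.

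Define $\rho_i$ and eligibility as in step 3 for every $i$, whether or not it is reached. Then $i$ is eligible with probability exactly $\rho_i\ge|g_i|/2$. Fix $\xi$ so that $i$ is eligible, and let $q$ be the conditional probability that $i$ is reached. We claim that $q\ge1/2$.

If $i=\xi$, then $q=1$. Otherwise, the dyadic intervals that contain $i$ but not $\xi$ are nested, and they all have the same value $d=d(\{i\})\le|g_i|$. List the elements so that $i$ is first and these intervals are prefixes. Apply Lemma 9 to the numbers $g_l/d$, with signs given by membership in $A^1,\dots,A^{30}$. By (4), all these intervals pass with probability at least $1/2$. This proves the claim.

Given $\xi$ and the event that $i$ is reached, $N_i$ is geometric with parameter $q$. Thus step 4 costs $O(\log2N)$ expected evaluations per element that it processes. Conditional on $\xi$, an eligible $i$ has
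$$\mathbb E\omega_i=\frac1{\rho_i},\qquad\mathbb E\omega_i^2=\frac{2-q}{q\rho_i^2}\le\frac3{\rho_i^2}.$$
Averaging over $\xi$ gives $\mathbb E\omega_i=1$ and $\mathbb E\omega_i^2\le3/\rho_i$. ∎

### B.2 Proof of Lemma 5

Fix $i$. Let $\chi(z)=z$ when treating $H_i$, and $\chi(z)=z^+$ when treating $M_i$. For $u\in[0,1]^{V-i}$, let $R_u$ contain each $j$ independently with probability $u_j$. Define
$$\Gamma(u,v)=\mathbb E\chi\big(h(R_u+i)-h(R_u)\big)+\mathbb E\chi\big(h((V\setminus R_v)-i)-h(V\setminus R_v)\big).$$
By submodularity, $\Gamma$ is nonincreasing in $u$ and $v$. It is nonnegative when $u+v\le\mathbf1$, because the two random sets can then be coupled to be disjoint.

Let $Q$ be the set of predecessors of $i$ in $\sigma$. Given $s$, the event $\tau_i\le s$ has probability $s$. On this event, each element of $Q$ is examined before $i$ independently with probability $s$, and no other element is. Given $\tau_i=\tau$, the event $s<\tau$ has probability $\tau$. On that event, each other element is examined before $i$ independently with probability $\tau$. Thus the quantity of interest equals
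$$\int_0^1s\,\big[\Gamma(sp\mathbf1_Q,\,s(\mathbf1-p)\mathbf1_Q)+\Gamma(sp,\,s(\mathbf1-p))\big]\,ds,$$
where products of vectors are coordinatewise.

For scalar $u\in[0,\frac12]$, put $\psi(u)=\Gamma(u\mathbf1_Q,u\mathbf1_Q)+\Gamma(u\mathbf1,u\mathbf1)\ge0$. Let $E=\int_0^{1/2}u\psi(u)\,du$. At $x=0$, the integral above equals $4E$.

For general $x$, all coordinates of $p$ and $\mathbf1-p$ lie in $[\frac14,\frac34]$. The bracket is nonnegative and at most $\psi(s/4)$. For $s\le2/3$ it is at least $\psi(3s/4)$. So the integral lies between $\frac{16}9E$ and $16E$. ∎

### B.3 Proof of Lemma 7

Let $\Psi=\sum_i\ln(1+u_i)$ and $y_i=u_i/(1+u_i)$. Multiplying $u_i$ by $c$ changes $\ln(1+u_i)$ by $\ln(1+y_i(c-1))\le y_i(c-1)$. In round $t$,
$$c-1\le\frac{\hat M_{t,i}}{300}-\frac{\hat H_{t,i}}{1+\hat H_{t,i}} .$$
The order $\sigma_t$ sorts $y$. By Lemmas 4, 10 and 6, the conditional expected increase of $\Psi$ is at most
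$$\sum_iy_i\Big(\frac{M_i(\sigma_t)}{300}-\frac{H_i(\sigma_t)}{49}\Big)\le\frac\beta{25}.$$
At the end, therefore, $\mathbb E\Psi\le n\ln2+T\beta/25$.

Put $Z_i=\sum_t\ln(1+\hat H_{t,i})-\bar H_i$. Given the past, $1+\hat H_{t,i}$ has mean at most $e^{H_i(\sigma_t)}$. Hence $\mathbb EZ_i^+\le1$. With the final value of $u_i$, we have
$$\mu_i-\bar H_i=1+\ln u_i+Z_i\le1+\ln(1+u_i)+Z_i^+.$$
Summing over $i$ proves the first bound.

Apply Lemma 10 to $\hat M_{t,i}/300$ with $K=48/300$. Given the past, $(1+\hat M_{t,i}/300)^{-1}$ has mean at most $1-M_i(\sigma_t)/348\le e^{-M_i(\sigma_t)/348}$. Thus $Z_i'=\bar M_i/348-(\mu_i-1)$ satisfies $\mathbb E(Z_i')^+\le1$. Since $\mu_i\ge1$, we have $\bar M_i/(348\mu_i)\le1+(Z_i')^+$. This proves the second bound.

The third bound follows from $\ln(1+z)\le z$ and $M_i(\sigma_t)\le2$. ∎

### B.4 Proof of Lemma 8

Drop the index $i$. Let $D_t$ be the value of $D$ before round $t$, and put $\Lambda_{T+1}=6\lambda$. Define
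$$\Phi_t=\max_{|z|\le1/4}\big(D_tz-\Lambda_tz^2/2\big).$$
For $t\le T$, the maximum is attained at $x_t$.

We have $\Lambda_t=\lambda(6+w_t(w_t+1)/2)$ and $\Lambda_t-\Lambda_{t+1}=\lambda w_t$. Since $(w-3)(w-4)\ge0$ for integers $w$, it follows that $\lambda w_t\le\Lambda_t/4$. Also $w_t^2/\Lambda_t\le2/\lambda$.

For $|z|\le1/4$, strong concavity and the bound $z^2/2\le x_t^2+(z-x_t)^2$ give
$$\begin{aligned}D_{t+1}z-\frac{\Lambda_{t+1}}2z^2&\le\Phi_t-\frac{\Lambda_t}2(z-x_t)^2+w_t\hat G_tz+\frac{\lambda w_t}2z^2\\&\le\Phi_t+w_t\big(\hat G_tx_t+\lambda x_t^2\big)+w_t\hat G_t(z-x_t)-\frac{\Lambda_t}4(z-x_t)^2\\&\le\Phi_t+w_t\big(\hat G_tx_t+\lambda x_t^2\big)+\frac{2\hat G_t^2}\lambda .\end{aligned}$$
Maximize over $z$ and sum over $t$. The lemma follows from $\Phi_1=0$ and $\Phi_{T+1}\ge o\sum_tw_t\hat G_t-3\lambda/16$. ∎

### B.5 Proof of Theorem 2

Put $\delta=32\epsilon$ and choose $\theta\in\{\pm1\}^k$ uniformly. Then $\max f_\theta=1$. A realization is an arc realization with probability $\delta$. Otherwise it is a fixed function $h_0$ of the elements outside $\Omega$. We reveal the type of each draw, and the pair $(X,X')$ of each arc realization, for free.

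Suppose that the expected number of draws is at most $k/(768\epsilon)$. By Wald's identity, at most $k/24$ arcs are drawn in expectation. They reveal at most $k/12$ coordinates of $\theta$ in expectation. Given the algorithm's view, the other coordinates are independent and uniform. For $k\ge144$, we therefore have
$$\mathbb E|\Delta|\le\frac1{24}+\frac1{2\sqrt k}\le\frac1{12}.$$
By (2), $\mathbb Ef_\theta(S)\le\frac14+\frac32\cdot\frac1{12}=\frac38$.

**Part (a).** Take $h_0=0$. The expected output value is at most $3\delta/8=12\epsilon$, while (1) requires $\delta/2-\epsilon=15\epsilon$.

**Part (b).** We use a version of the hard function of [4]. Take a second copy $\Omega'$ of $\Omega$, and let a hidden set contain one uniformly chosen element of each pair. Let $y_1$ be the fraction of the hidden set that lies in $S$, and let $y_2$ be the fraction of its complement in $\Omega'$ that lies in $S$. With $s=(y_1+y_2)/2$ and $u=(y_1-y_2)/2$, put
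$$h_0(S)=2s(1-s)+2\big((|u|-\epsilon)^+\big)^2 .$$
Both partial derivatives in $(y_1,y_2)$ are nonincreasing in both variables, so $h_0$ is submodular. Its values lie in $[0,1]$, and its maximum is at least $1-2\epsilon$. Hence $\max f\ge1-2\epsilon\ge1/2$.

Let $Q=\exp(n^{1/4})$, and stop the algorithm before it exceeds $Q/\epsilon$ evaluations. By Markov's inequality, this loses at most $\epsilon$. The stopped algorithm must therefore have expected value at least $\frac12-3\epsilon$.

Fix all randomness except the hidden set. Run the stopped algorithm with $h_0$ replaced by $2s(1-s)$, which does not depend on the hidden set. By Hoeffding's inequality, each queried set and the output has $|u|>\epsilon$ with probability at most $2e^{-2k\epsilon^2}$. If none does, the true execution is identical and its output has $h_0(S)\le1/2$. So the expected value is at most
$$\frac{1-\delta}2+\frac{3\delta}8+2\Big(\frac Q\epsilon+1\Big)e^{-2k\epsilon^2}=\frac12-4\epsilon+2\Big(\frac Q\epsilon+1\Big)e^{-2k\epsilon^2}.$$
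For $\epsilon\ge n^{-1/3}$ and large $n$, the last term is less than $\epsilon$. This is a contradiction. ∎

### B.6 Proof of Theorem 3

Put $\gamma=(\frac14-\epsilon)/4$ and use arc realizations only. Choose the $\theta_j$ independently. With probability $1-\gamma$, $\theta_j$ is uniform on $\{\pm(1-\gamma)\}$. Otherwise it is uniform on $[-1+\gamma,1-\gamma]$. By (3) and Jensen's inequality, $\mathbb E\max f_\theta\ge1-2\gamma$.

Suppose that the algorithm makes at most $Q$ evaluations in expectation. Stop it before it exceeds $Q/\gamma$ evaluations, and fix its best random coins. This gives a deterministic algorithm with
$$\mathbb Ef_\theta(S)\ge\tfrac12-2\gamma-\epsilon=\tfrac14+2\gamma. \tag{5}$$
An evaluation can be simulated by one yes/no question about $X$ and one about $X'$. So we may regard the algorithm as asking at most $q=2Q/\gamma$ such questions about finitely many independent samples $X_1,X_2,\dots$ from $\mathsf P_\theta$. Each question concerns one sample.

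**Information in a transcript.** Fix $\theta$. The sample tuples that produce a transcript $\Pi$ form a product $\prod_lB_l$ of subsets of $\Omega$. Thus
$$s_j:=\frac{\partial}{\partial\theta_j}\ln\Pr\nolimits_\theta[\Pi]=\sum_ls_{j,l},\qquad s_{j,l}=\frac{\partial_j\mathsf P_\theta(B_l)}{\mathsf P_\theta(B_l)} .$$
Here $s_{j,l}=\mathbb E[\zeta_j(X_l)\mid\Pi]$, where $\zeta_j=\partial_j\ln\mathsf P_\theta$ has mean zero. The samples remain independent given $\Pi$. So for $l\ne l'$,
$$\mathbb E[s_{j,l}s_{j,l'}]=\mathbb E[\zeta_j(X_l)\zeta_j(X_{l'})]=0 .$$

Let $q_l$ be the number of questions about $X_l$. If $q_l=0$, then all $s_{j,l}$ vanish. In general, $\mathsf P_\theta(B_l)\ge\gamma|B_l|/(2k)$. At most $|B_l|$ of its partial derivatives are nonzero, and each has absolute value at most $1/(2k)$. Therefore
$$\sum_js_{j,l}^2\le\frac{\mathbf1[q_l\ge1]}{\gamma^2|B_l|}.$$

Condition on all samples except $X_l$. The questions about $X_l$ then form a binary decision tree whose leaves are the possible sets $B_l$. Suppose that this tree contains at least one question, so that $q_l\ge1$.

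- At most $\sqrt k$ leaves have depth at most $\frac12\log_2k$. Each contributes at most $\mathsf P_\theta(B_l)/|B_l|\le1/k$ to $\mathbb E[1/|B_l|]$.
- By Markov's inequality, the deeper leaves contribute at most $2\,\mathbb Eq_l/\log_2k$ in total.

Since $k^{-1/2}\le2/\log_2k$, we have $\mathbb E[1/|B_l|]\le4\,\mathbb Eq_l/\log_2k$. Summing over $l$ gives, for every $\theta$ in the support of the prior,
$$\sum_j\mathbb E_\theta s_j^2\ \le\ \mathcal I:=\frac{4q}{\gamma^2\log_2k}. \tag{6}$$

**Value of the output.** Put $\psi_j(\theta)=\mathbb E_\theta[z_j(1+\Delta)]$, where $z_j$ and $\Delta$ refer to the output set. Differentiating the finite sum over transcripts gives
$$|\partial_j\psi_j|\le\tfrac32\,\mathbb E_\theta|s_j|+\tfrac1{2k}.$$
The prior of $\theta_j$ has mean zero, and it dominates $\gamma/2$ times Lebesgue measure on $[-1+\gamma,1-\gamma]$. Hence
$$\mathbb E[\theta_j\psi_j]=\mathbb E\big[\theta_j(\psi_j-\psi_j|_{\theta_j=0})\big]\le\mathbb E\int_{-1+\gamma}^{1-\gamma}|\partial_j\psi_j|\,d\theta_j\le\frac2\gamma\,\mathbb E|\partial_j\psi_j| .$$
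By (2), (6) and Cauchy–Schwarz,
$$\mathbb Ef_\theta(S)-\frac14\le\frac1{2k}\sum_j\mathbb E[\theta_j\psi_j]\le\frac1\gamma\Big(\frac32\sqrt{\mathcal I/k}+\frac1{2k}\Big).$$
For $k\ge\gamma^{-2}$, comparison with (5) forces $\mathcal I\ge\gamma^4k$. Therefore $Q\ge\gamma^7k\log_2k/8$. ∎

## References

[1] G. Tong, W. Wu, D.-Z. Du. Coupon advertising in online social systems: algorithms and sampling techniques. arXiv:1802.06946, 2018.

[2] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD, 2003.

[3] N. Buchbinder, M. Feldman, J. Naor, R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. SIAM J. Comput., 2015.

[4] U. Feige, V. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. SIAM J. Comput., 2011.

[5] W. Lu, L. V. S. Lakshmanan. Profit maximization over social networks. ICDM, 2012.

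[6] J. Tang, X. Tang, J. Yuan. Profit maximization for viral marketing in online social networks. ICNP, 2016.

[7] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. SODA, 2014.

[8] T. Roughgarden, J. R. Wang. An optimal algorithm for online unconstrained submodular maximization. COLT, 2018.

[9] N. Harvey, C. Liaw, T. Soma. Improved algorithms for online submodular maximization via first-order regret bounds. NeurIPS, 2020.

[10] W. Chen, S. Xing, V. G. Crawford. A threshold greedy algorithm for noisy submodular maximization. arXiv:2312.00155.

[11] K. Bhawalkar, Y. Cai, Z. Feng, C. Liaw, T. Lin. A unified approach to submodular maximization under noise. arXiv:2510.21128.

[12] N. Huang, A. Borodin. Bounds on double-sided myopic algorithms for unconstrained non-monotone submodular maximization. arXiv:1312.2173.

[13] A. Ene, H. L. Nguyen. Unconstrained submodular maximization in a constant expected number of query rounds. arXiv:2612.46924.

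[14] W. Li, P. Liu, J. Vondrák. A polynomial lower bound on adaptive complexity of submodular maximization. STOC, 2020.

[15] D. Chakrabarty, Y. T. Lee, A. Sidford, S. C. Wong. Subquadratic submodular function minimization. STOC, 2017.

[16] B. Axelrod, Y. P. Liu, A. Sidford. Near-optimal approximate discrete and continuous submodular function minimization. SODA, 2020.

[17] S. Ito. Submodular function minimization with noisy evaluation oracle. NeurIPS, 2019.

[18] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.

[19] G. Neu, G. Bartók. Importance weighting without importance weights: an efficient algorithm for combinatorial semi-bandits. JMLR, 2016.

[20] L. Tassiulas, A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. IEEE Trans. Automat. Control, 1992.

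[21] L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

[22] P. Erdős. On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc., 1945.
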